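# Efficient Flattening of Polyhedral Manifolds without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Basri and Jacobs showed that a ReLU network can flatten a monotonic chain of linear segments at a price of one hidden unit per additional segment. We show that neither monotonicity nor a chain structure is needed for a constant price. Let a manifold consist of $K$ convex $m$-dimensional polytopes, connected through $(m-1)$-dimensional faces. Every continuous map that is affine on these segments, including every flattening, is computed exactly by a network with skip connections and at most $9K+J$ hidden units, whatever the dimensions. Here $J$ counts the extra hyperplanes needed to tell the segments apart. It is zero for manifolds with no boundary and no coplanar neighbors, and for triangulated manifolds in general position in dimension at least $2m+1$. For $J\le K^2$ the bound is optimal up to a constant factor, in the worst case over dimensions. The flattening network also removes small normal noise exactly, away from the places where segments meet. Without skip connections, $O(J+(K+m)\log K)$ units suffice for flattening.

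## 1 Introduction

One proposed explanation for the success of deep networks is that their early layers recover the intrinsic coordinates of data lying on a manifold. Basri and Jacobs (2016) asked what this costs when the manifold is made of $K$ linear segments of dimension $m$. Giving each segment its own chart takes at least $mK$ units. They observed that neighboring charts differ by a map of rank one, and used this to flatten certain manifolds with $K+m-1$ units.

Their construction requires a *monotonic chain*. The segments must form a sequence, and a hyperplane through each joint must separate all earlier segments from all later ones. This fails when a manifold winds around itself, branches, or has a cycle of segments around a vertex. Such a manifold must be cut into chains, and each chain is charged $m$ units again. This leaves open whether a constant price per segment is special to monotonic chains.

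We show that it holds much more generally. For convex segments connected in any pattern, $9K+J$ units suffice in a network with skip connections. The bound involves none of the dimensions of the manifold, the input or the output. It also does not involve the number of neighboring pairs, which can be quadratic in $K$. The term $J$ is needed only when a segment, extended past its unfolded sides, runs into another part of the manifold.

The difficulty is continuity. We would like to walk through the segments, apply one rank one correction per step, and stop on reaching the segment that contains the input. But where a late segment touches an early one, a small change of the input would switch on many large corrections at once, which a ReLU network cannot do. We instead clip the corrections, so that many of them are wrong, and design the later corrections to repair the damage.

We first give this construction and show that $K-2$ units can be necessary when $m\ge K$. We then analyze noise. Next we show that the term $J$ is also necessary in high dimensions. In particular, some non-monotonic chains with $m=K$ require $\Omega(K^{3/2})$ units at any depth. Finally, we give hierarchical networks of logarithmic depth. One avoids skip connections, and another flattens triangulated manifolds with $O(K\log(2m)+m)$ units regardless of $J$. All of these results concern representation, and we do not study training.

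## 2 Prior Work

The closest work is that of Basri and Jacobs (2016), from whom we take the problem and the use of rank one corrections. For a manifold cut into $L$ monotonic chains, they use on the order of $K+Lm+\sum_l J_l$ units, where $J_l$ hyperplanes isolate the $l$'th chain. The number $L$ can be proportional to $K$, for example when many segments have only one neighbor. We remove the term $Lm$, and we need no separating hyperplanes in the cases listed in the abstract.

Several papers approximate functions on smooth manifolds at rates set by the intrinsic dimension (Shaham et al., 2015; Schmidt-Hieber, 2019). Cloninger and Klock (2020) extend this to a neighborhood of the manifold. These constructions are approximate and treat local patches separately.

Other work concerns the exact representation of scalar piecewise linear functions (Arora et al., 2018). Two hidden layers suffice when size is unrestricted (Brunck et al., 2026). Chen et al. (2022) give a size bound that is quadratic in the number of convex pieces. Linear bounds are known in the plane (Zanotti, 2025), on meshes with a factor that grows with the dimension (He et al., 2020; Calegari, 2025), and on regular subdivisions (Brandenburg et al., 2025). Applying these results to a flattening one coordinate at a time multiplies the size by $m$. We know of no earlier linear bound for general arrangements of segments that is free of both the intrinsic and the output dimension.

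Our clipping rule adapts the Lipschitz extension of McShane (1934). Lemma 2 is an elementary relative of the interval decomposition in zigzag persistence (Carlsson and de Silva, 2010). Section 5 uses the moment curve (Gale, 1963) and the counting method of Goldberg and Jerrum (1995).

## 3 Polyhedral Manifolds

A *network* is an ordered list of hidden units. Each applies $[z]_+=\max(z,0)$ to an affine function of the input and of earlier units. The output is an affine function of the input and of all units. Thus skip connections are allowed and linear operations cost no units. One unit yields $[z]_+$, $[-z]_+$ and $|z|$ together, and one unit yields the minimum of two numbers. For $w\ge0$, two units yield

$$\operatorname{clip}(z,w)=[z+w]_+-[z-w]_+-w,$$

the point of $[-w,w]$ nearest to $z$.

The data lie on $M=S_1\cup\dots\cup S_K\subset\mathbb R^d$, with $K\ge2$. Each *segment* $S_i$ is a bounded convex polytope of dimension $m\ge1$, and two segments meet only in their relative boundaries. They are *neighbors* if their intersection has dimension $m-1$. That intersection is a *fold* if their affine hulls differ. We call $M$ a *polyhedral manifold* when the graph of neighbors is connected. We allow $M$ to branch.

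A *segmentwise affine map* is a continuous map $f:M\to\mathbb R^r$ that is affine on each segment. It is a *flattening* if $r=m$, $f$ is one-to-one, and $f$ is an isometry on each segment.

**Definition:** Let $\mathcal H$ be a set of hyperplanes. The *extension* $Q_i$ of $S_i$ consists of the points in the affine hull of $S_i$ that

* lie weakly on the same side as $S_i$ of each of its folds, and
* lie in every closed half-space that contains $S_i$ and is bounded by a member of $\mathcal H$.

We say that $M$ is *$J$-separated* if $Q_i\cap M=S_i$ for all $i$, for some $\mathcal H$ with at most $J$ members.

Every polyhedral manifold is $J$-separated for some $J$, since we may use one hyperplane per facet. We can take $J=0$ in two important cases.

1. If $M$ has no boundary and no coplanar neighbors, every facet contains a fold, so $Q_i=S_i$.
2. If $M$ is a simplicial complex with vertices in general position and $d\ge2m+1$, the affine hull of $S_i$ already meets $M$ only in $S_i$. The boundary can then have any shape.

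**Theorem 1:** *Every segmentwise affine map on a $J$-separated polyhedral manifold with $K$ segments is computed exactly by a network with at most $9K+J$ hidden units.*

We need two lemmas. The first supplies the constants in the construction.

**Lemma 1:** *Let $X$ be a finite union of polytopes, and let $\rho\ge0$ be continuous and piecewise affine on $X$. Let $g$ be the norm of a continuous piecewise affine map, or the distance to a convex set. If $g$ vanishes wherever $\rho$ does, then $g\le C\rho$ on $X$ for some $C$.*

*Proof.* Cut $X$ into finitely many polytopes on which $\rho$ is affine and $g$ is convex. Choose $C$ so that the inequality holds at all their vertices. Convexity gives it everywhere. ∎

The second lemma selects, for each correction, a quantity that subsequent corrections leave unchanged for as long as possible.

**Lemma 2:** *Given nonzero vectors $b_1,\dots,b_n$, there are vectors $c_1,\dots,c_n$ and sets $E_j\subseteq\{1,\dots,j-1\}$, for $1\le j\le n+1$, with the following properties.*

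*(a) If $t\in E_j$, then $c_t^Tb_t=1$ and $c_t^Tb_s=0$ for $t<s<j$.*

*(b) A vector in the span of $b_1,\dots,b_{j-1}$ that is orthogonal to $c_t$ for all $t\in E_j$ is zero.*

*Proof.* Let $k(t)$ be the largest $k\in\{t,\dots,n\}$ for which $b_t$ is outside the span of $b_{t+1},\dots,b_k$. Choose $c_t$ orthogonal to that span, with $c_t^Tb_t=1$. Set $E_j=\{t<j:k(t)\ge j-1\}$. This gives (a).

If $t<j$ is not in $E_j$, then $b_t$ is a combination of $b_{t+1},\dots,b_{j-1}$. By downward induction, every vector in the span of $b_1,\dots,b_{j-1}$ has the form $\sum_{t\in E_j}\alpha_tb_t$. If such a vector is nonzero, take the least $t$ with $\alpha_t\ne0$. By (a), its inner product with $c_t$ is $\alpha_t\neq 0$. This gives (b). ∎

We now construct the network for Theorem 1. Traversing a spanning tree of the graph of neighbors gives a walk $S_{(1)},\dots,S_{(T)}$ that visits every segment, with $T\le2K-1$.

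**Recognizing the segments.** We first compute functions $\rho_i\ge0$ whose zero sets in $M$ are the segments $S_i$. We work in the affine hull of $M$ and extend affine functions from it to $\mathbb R^d$ arbitrarily. This hull has dimension $m+k$ with $k\le K-1$, since each newly visited segment adds at most one dimension.

Suppose $k\ge1$. In generic affine coordinates $x=(x',x'')\in\mathbb R^m\times\mathbb R^k$, the hull of $S_{(t)}$ is the graph $x''=G_t(x')$ of an affine map. Consecutive maps agree on a hyperplane. Hence $G_{t+1}-G_t$ is a nonzero vector times a scalar affine function, which may be zero.

For this step only, begin the walk with $k$ idle moves, whose vectors are the standard basis of $\mathbb R^k$ and whose scalar functions are zero. Apply Lemma 2 to the vectors of all the moves, and set

$$\phi_t(x)=c_t^T\big(x''-G_{t+1}(x')\big).$$

Let $j$ be any time after the idle moves. By (a), $\phi_t(x)=c_t^T(x''-G_j(x'))$ for $t\in E_j$. By (b), $\sum_{t\in E_j}|\phi_t(x)|$ vanishes exactly when $x''=G_j(x')$. We have therefore tested membership in all the affine hulls with $k+T-1\le3K-3$ units. If $k=0$, no test is needed.

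Next choose, for each segment $S_l$, an affine function $y_l$ that vanishes on $S_l$ but does not vanish identically on any segment with a different hull. A generic choice works. If $S_i$ and $S_l$ share a fold, then within the hull of $S_i$ the equation $y_l=0$ defines the hyperplane of that fold. One of $[y_l]_+$ and $[-y_l]_+$ thus vanishes exactly on the side containing $S_i$. A single unit serves all the neighbors of $S_l$, so $K$ units test all the folds. Another $J$ units test the half-spaces of $\mathcal H$.

Let $\rho_i$ be the sum of the hull, fold and half-space tests for $S_i$. Its zero set in $M$ is $Q_i\cap M=S_i$. With $K-1$ more units we obtain all the running minima

$$R_t=\min(\rho_{(1)},\dots,\rho_{(t)}),$$

since a new unit is needed only on the first visit to a segment. The zero set of $R_t$ in $M$ is $M_t=S_{(1)}\cup\dots\cup S_{(t)}$. In particular $R_T=0$ on $M$.

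**Computing the map.** Let $A_1:\mathbb R^d\to\mathbb R^r$ be an affine map that agrees with $f$ on $S_{(1)}$. Suppose $A_t$ agrees with $f$ on $S_{(t)}$. Then $f-A_t$ is affine on $S_{(t+1)}$ and vanishes on an $(m-1)$-dimensional subset of it. We can therefore choose

$$A_{t+1}(x)=A_t(x)+b_th_t(x) \tag{1}$$

to agree with $f$ on $S_{(t+1)}$. Here $b_t\in\mathbb R^r$ is nonzero, and $h_t$ is a scalar affine function, possibly zero.

From now on, $c_t$ and $E_j$ come from Lemma 2 applied to these vectors $b_t$. Set $u_1=A_1$ and

$$u_{t+1}=u_t+b_t\operatorname{clip}\big(c_t^T(A_{t+1}-u_t),\,w_t\big),\qquad w_t=C_t\,(R_t-R_T). \tag{2}$$

The constants $C_t>0$ are chosen below. The output of the network is $u_T$.

Each step uses the current estimate $u_t$, and so takes account of errors left by earlier clipping. The following lemma shows that these errors cancel.

**Lemma 3:** *Fix $x\in\mathbb R^d$ and a time $j$. If $|c_t^T(A_j(x)-u_t(x))|\le w_t(x)$ for all $t<j$, then $u_j(x)=A_j(x)$.*

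*Proof.* We omit the argument $x$. Let $t\in E_j$. By (1) and Lemma 2(a), $c_t^TA_{t+1}=c_t^TA_j$. The hypothesis then says that step $t$ is not clipped. Since $c_t^Tb_t=1$, we get $c_t^Tu_{t+1}=c_t^TA_j$. Steps $t+1,\dots,j-1$ move the estimate along vectors orthogonal to $c_t$, whether or not they are clipped. Hence $c_t^T(u_j-A_j)=0$.

Both $u_j$ and $A_j$ differ from $A_1$ by combinations of $b_1,\dots,b_{j-1}$. Lemma 2(b) now gives $u_j=A_j$. ∎

We show by induction that $u_j=f$ on $M_j$, choosing the constants along the way. This holds for $j=1$. Once it is known for an index $t$, Lemma 1 gives a constant $D_t$ with

$$\|f-u_t\|\le D_tR_t\quad\text{on }M. \tag{3}$$

We then choose any $C_t>\|c_t\|D_t$. This is not circular, because $u_t$ depends only on earlier constants.

Suppose this has been done for all $t<j$. If $x\in M_{j-1}$, then $w_{j-1}(x)=0$, so $u_j(x)=u_{j-1}(x)=f(x)$. If $x\in S_{(j)}$, then $A_j(x)=f(x)$, and (3) gives the hypothesis of Lemma 3. Again $u_j(x)=f(x)$. Thus $u_T=f$ on $M$.

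The clips use $2(T-1)\le4K-4$ units. The total is at most

$$(3K-3)+K+J+(K-1)+(4K-4)<9K+J,$$

which proves Theorem 1. ∎

We finish this section by showing that the linear dependence on $K$ cannot be improved, at any depth.

**Theorem 2:** *For $m\ge K\ge 2$ there is a $0$-separated chain of $K$ segments of dimension $m$ in $\mathbb R^{m+1}$ whose flattening requires at least $K-2$ hidden units.*

*Proof.* Divide the box $[0,K]\times[0,1]^{m-1}$ into $K$ cells by the disjoint cuts $u_1+u_{k+1}/2=k$, for $1\le k<K$. Their unit normals $a_k$ are linearly independent. Let $h_k$ now denote the signed distance to the $k$'th cut.

Bend the box by a small angle $\theta$ at each cut, obtaining a map $D$ into $\mathbb R^{m+1}$. Specifically, the first cell stays fixed and has normal $\nu_1=e_{m+1}$. If the $k$'th piece of $D$ sends the direction $a_k$ to $w_k$, then the next piece sends it to $v_k$ and has normal $\nu_{k+1}$, where

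$$v_k=\cos\theta\,w_k+\sin\theta\,\nu_k,\qquad \nu_{k+1}=\cos\theta\,\nu_k-\sin\theta\,w_k.$$

To first order, the bent box is the graph of $\theta\sum_k[h_k]_+$. The distance from $D(u)$ to the hull of segment $k$ is therefore $\theta\sum_l|h_l(u)|+O(\theta^2)$, where the sum runs over the cuts between $u$ and cell $k$. For small $\theta$ this is positive on all other cells that are not neighbors of cell $k$. A neighbor meets the hull only in the fold. So $D$ is one-to-one, the chain is $0$-separated, and $D^{-1}$ flattens it.

As $\theta\to0$, $(\nu_{k+1}-\nu_k)/\theta\to-a_k$. Hence $\nu_1,\dots,\nu_K$ are independent for small $\theta$. So are the $K-1$ vectors

$$v_k-w_k=\tan(\theta/2)\,(\nu_k+\nu_{k+1}).$$

Write the output of a flattening network as $Px+Bz(x)+p_0$, where $z(x)$ lists its $n$ hidden units. The vectors $c$ with $c^TB=0$ form a space of dimension at least $m-n$. Each satisfies $c^Tu=c^TPD(u)+c^Tp_0$ throughout the box. It follows that $c\mapsto P^Tc$ is injective on this space. Differentiating along $a_k$ on both sides of the $k$'th cut shows that $P^Tc$ is orthogonal to $v_k-w_k$. Thus $m-n\le(m+1)-(K-1)$, or $n\ge K-2$. ∎

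## 4 Error Analysis

Let $f$ be a flattening, and suppose a point $p\in S_i$ is displaced by a vector $\delta$ perpendicular to $S_i$. We would like the network to return $f(p)$. Basri and Jacobs bound the error of their network by $\|\delta\|$ times a factor that is exponential in the total curvature. We first note that some error is unavoidable near a fold. We then show that our network has no error when $\|\delta\|$ is small compared with the distance from $p$ to the other segments.

### 4.1 Unavoidable error

Suppose the manifold turns by an angle $\theta$ at a fold. Take a point on the inner bisector, at a small distance $\epsilon$ from both segments. It is a normal displacement of one point in each segment, and the flattened positions of these two points are $2\epsilon\tan(\theta/2)$ apart. Any map therefore errs by at least $\epsilon\tan(\theta/2)$ for one of them. So the amount of noise that can be removed exactly must shrink in proportion to the distance from the fold.

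### 4.2 Exact removal of noise

**Theorem 3:** *If $f$ is a flattening, the network of Theorem 1 can be chosen so that the following holds for some $\gamma>0$ depending on $M$. Its output at $p+\delta$ is exactly $f(p)$ whenever $p\in S_i$, $\delta\perp S_i$, and*

$$\|\delta\|\le\gamma\operatorname{dist}\Big(p,\bigcup_{l\ne i}S_l\Big).$$

*Proof.* Let $A_t$ be the orthogonal projection onto the hull of $S_{(t)}$, followed by the affine extension of $f$ from that segment. We check that this choice has the form (1). Let $x_0$ lie in $S_{(t)}\cap S_{(t+1)}$, and let $e\in\mathbb R^m$ be a unit normal to the image of this intersection. Let $w$ and $v$ be the directions in the two segments that $f$ sends to $e$. Then

$$A_{t+1}(x)-A_t(x)=e\,(v-w)^T(x-x_0).$$

Let $L>0$ be a Lipschitz constant for all the $\rho_l$, and let $L_t$ be one for $u_t$, both on $\mathbb R^d$. In the induction of Section 3, choose

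$$C_t>2\|c_t\|\left(D_t+\frac{L_t}{4L}\right).$$

By Lemma 1 there is a $C$ with $\operatorname{dist}(p,S_l)\le C\rho_l(p)$ for all $p\in M$ and all $l$. Set $\gamma=1/(4LC)$.

Let $x=p+\delta$ be as in the statement, and put $\mu=\min_{l\ne i}\rho_l(p)$. Then $L\|\delta\|\le\mu/4$. Hence $\rho_i(x)\le\mu/4$, while $\rho_l(x)\ge3\mu/4$ for $l\ne i$. Let $j$ be the time of the first visit to $S_i$. For $t\ge j$ we have $R_t(x)=R_T(x)$, so the output is $u_j(x)$.

For $t<j$ we have $R_t(p)\ge\mu$, and so

$$R_t(x)-R_T(x)\ge R_t(p)-2L\|\delta\|\ge R_t(p)/2.$$

Since $A_j(x)=f(p)$, inequality (3) gives

$$\|A_j(x)-u_t(x)\|\le D_tR_t(p)+L_t\|\delta\|\le\left(D_t+\frac{L_t}{4L}\right)R_t(p).$$

The hypothesis of Lemma 3 follows from our choice of $C_t$. Thus $u_j(x)=f(p)$. ∎

For other displacements the error is at most $L_T\|\delta\|$. We have no useful bound on $L_T$, so Theorem 3 does not replace the estimate of Basri and Jacobs near the folds.

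## 5 The Cost of Separating Hyperplanes

One might hope that $O(K+m)$ units flatten every chain, with no term $J$. We show that this is false. A chain can return to the same affine subspace many times, and the network must then store the boundary between each pair of visits.

**Theorem 4:** *Let $q\ge2$ and $m\ge4$. There is a $q(q-1)$-separated chain of $K=4q-3$ segments of dimension $m$ in $\mathbb R^{m+2}$ whose flattening can be computed with $n$ hidden units only if*

$$(n+1)\left(m+\frac n2\right)\ge(m-1)\binom q2. \tag{4}$$

*Proof.* We first build $q$ convex sets that nearly touch in pairs. For $y\in\mathbb R^{m-1}$ and $1\le i\le q$, let

$$z_i(y)=iy_1+i^2y_2+i^3y_3-i^4.$$

For $i<j$, take the coefficients of $s,s^2,s^3$ in $-(s-i)^2(s-j)^2$ as the first three coordinates of a point $y^{ij}$. At this point $z_i=z_j\ge z_l+1$ for all other $l$. Choose a small ball $U_{ij}$ about $y^{ij}$ on which $z_i-z_l$ and $z_j-z_l$ exceed $1/2$. Let $Y$ be a box containing all these balls.

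Let $h_{ij}=-h_{ji}$ be affine functions within $1/4$ of $z_i-z_j$ on $Y$. For $0<\epsilon<1/4$, define the disjoint polytopes

$$P_i=\{y\in Y: h_{ij}(y)\ge\epsilon\text{ for all }j\ne i\}.$$

Inside $U_{ij}$, the sets $P_i$ and $P_j$ are given by $h_{ij}\ge\epsilon$ and $h_{ij}\le-\epsilon$. The choices below ensure that they have nonempty interiors.

We next join these sets into a chain. In $\mathbb R^3$ let $\alpha=(0,0,0)$ and $\beta=(1,0,0)$. Let $\xi_1,\dots,\xi_{q-1}$ be pairwise non-parallel unit vectors perpendicular to $\beta$. For $i=1,\dots,q-1$, list the four segments

$$[\alpha,\beta]\times P_i,\quad[\beta,\beta+\xi_i]\times P_i,\quad[\beta+\xi_i,\alpha+\xi_i]\times Y,\quad[\alpha+\xi_i,\alpha]\times P_{i+1},$$

and finish with $[\alpha,\beta]\times P_q$. Only consecutive segments meet. The $q(q-1)$ hyperplanes $h_{ij}=\epsilon$ separate the chain in the sense of Section 3. It is flattened by $(s,y)$, where $s$ is the length traveled in $\mathbb R^3$. Over the midpoint of $[\alpha,\beta]$, we have $s=4i-7/2$ when $y\in P_i$.

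We now count these chains. For each $i<j$, choose $m-1$ affinely independent points of $\{z_i=z_j\}$ in the interior of $U_{ij}$. Through each, draw a short line segment normal to that hyperplane, and place $R+1$ equally spaced test points on it. On each line segment choose one of the $R$ gaps, and let $h_{ij}$ vanish at the midpoints of the chosen gaps. Scale $h_{ij}$ to have the same derivative along the normal as $z_i-z_j$.

If the line segments are short enough, every such choice is admissible, for every $R$. For small $\epsilon$, all the test points in $U_{ij}$ lie in $P_i\cup P_j$. We obtain $R^N$ chains, where $N=(m-1)\binom q2$. Any two are distinguished by comparing the output $s$ at some test point with a fixed threshold.

Restrict a network with $n$ units to the inputs over the midpoint of $[\alpha,\beta]$, and keep only its output $s$. It is then described by

$$W=\sum_{l=0}^n(m+l)=(n+1)(m+n/2)$$

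real parameters. Fix a test point and an activation pattern. The input of each unit, and the output minus the threshold, are then polynomials of degree at most $n+1$ in the parameters. Over all test points and patterns there are $O(R)$ such polynomials, with $n,m,q$ fixed. Their signs determine all the comparisons.

We use the following form of Warren's bound (Warren, 1968; Goldberg and Jerrum, 1995). Any $V\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables realize at most $(8e\Delta V/W)^W$ sign vectors in $\{-,0,+\}^V$. Networks with $n$ units can therefore flatten only $O(R^W)$ of our $R^N$ chains. Take the largest $n$ that violates (4), if there is one, and let $R$ grow. Some chain cannot be flattened with $n$ or fewer units. ∎

With $m=K$, inequality (4) gives $n=\Omega(K^{3/2})$. A monotonic chain of the same size and dimension needs fewer than $2K$ units.

With $m=q^2$, it gives $n=\Omega(q^2)$. We apply this with $q=\lfloor\sqrt J/4\rfloor$ when $J$ is large, and combine it with Theorems 1 and 2.

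**Corollary 1:** *Let $K\ge3$ and $0\le J\le K^2$. Over all dimensions and all flattenable $J$-separated polyhedral manifolds with at most $K$ segments, the worst-case number of hidden units needed for flattening is $\Theta(K+J)$.*

## 6 Hierarchical Constructions

The network of Section 3 may have depth proportional to $K$. We now give two constructions of logarithmic depth, each at a logarithmic cost in size.

Both use one merging rule. Suppose $X=X'\cup X''$ is a finite union of polytopes and $f$ is continuous and piecewise affine on $X$. Suppose networks $F'$ and $F''$ compute $f$ on $X'$ and $X''$, and a network $\rho'\ge0$ has zero set $X'$ in $X$. Then, for large $C$,

$$F=F'+\operatorname{clip}(F''-F',\,C\rho') \tag{5}$$

computes $f$ on $X$, with the clip applied to each coordinate. On $X'$ the correction vanishes. On $X''$ it is not clipped, since Lemma 1 bounds $\|f-F'\|$ by a multiple of $\rho'$.

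Call a network *layered* if each layer, including the output, reads only the preceding one.

**Theorem 5:** *Under the assumptions of Theorem 1, a segmentwise affine map into $\mathbb R^r$ is computed by a layered network with $O(\log K)$ layers and $O(J+(K+r)\log K)$ hidden units.*

*Proof.* Split the walk recursively into halves. For an interval $I$ of the walk starting at time $s$, let $W_I$ be the span of the vectors $b_t$ with $t,t+1\in I$. We compute $\rho_I=\min_{t\in I}\rho_{(t)}$ and a map $F_I$ that equals $f$ on the segments of $I$. We also maintain that $F_I-A_s$ takes values in $W_I$.

For a single segment, $F_I=A_s$. If $I$ has halves $I'$ and $I''$, then (1) shows that $F_{I''}-F_{I'}$ takes values in $W_I$. This space has dimension less than $|I|$. Applying (5) in a basis of $W_I$ therefore takes $O(|I|)$ units. One level of the recursion takes one layer with $O(K)$ units.

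The first layer contains the $O(K+J)$ tests from Section 3, with both signs. Each layer also carries forward $A_1(x)$, the numbers $h_t(x)$ of (1), the current $\rho_I$, and the coordinates of the current $F_I-A_s$. These are $O(K+r)$ numbers, and each is carried by two units using $z=[z]_+-[-z]_+$. ∎

The second construction shows that simplices avoid the obstruction of Section 5.

**Theorem 6:** *Suppose the $K$ segments of a polyhedral manifold in $\mathbb R^d$ are the maximal faces of a simplicial complex. Every segmentwise affine map into $\mathbb R^m$ is computed by a network of depth $O(\log K)$ with $O(K\log(2m)+m)$ hidden units and $O((K+d)m)$ nonzero weights. No separation or general position is assumed.*

*Proof.* Consider a family of vectors in $\mathbb R^D$ and subfamilies $\sigma_1,\dots,\sigma_s$, each obtained from the last by exchanging at most one member. Assume the following property.

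> (U) Two nonnegative combinations, each supported on one of the $\sigma_i$, give the same vector only if all their coefficients agree.

This implies that each $\sigma_i$ is linearly independent. Let $X$ be the union of the cones they generate. Each $x\in X$ has a well defined coefficient vector $\lambda(x)$, which is continuous and piecewise linear.

We claim that a network can compute $\lambda$ on $X$, together with a function $\rho\ge0$ whose zero set in $\mathbb R^D$ is $X$. It uses $O(D+s\log 2s)$ units, $O((D+s)^2)$ weights and depth $O(\log 2s)$.

Let $V=\bigcup\sigma_i$ and $Z=\bigcap\sigma_i$. Each member of $V\setminus Z$ enters or leaves at some step, so there are at most $2(s-1)$ of them. The quotient $E=\operatorname{span}V/\operatorname{span}Z$ thus has dimension less than $2s$. Extend the quotient map linearly to $\pi:\mathbb R^D\to E$.

The families $\pi(\sigma_i\setminus Z)$ satisfy (U). Indeed, suppose two nonnegative combinations differ by a combination of $Z$. Move each term of that combination to the side where its coefficient is nonnegative, and apply (U) in $\mathbb R^D$.

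Apply the claim recursively in $E$ to the two halves of the sequence. Pad their coefficient vectors with zeros and merge them by (5). Lemma 1 applies to the cones because all the functions involved are positively homogeneous. We obtain coefficients $\lambda_v$ for $v\in V\setminus Z$. Let $\rho^0$ be the minimum of the two residual functions. When $s=1$ there are no such coefficients, and $\rho^0=0$.

Now expand

$$x-\sum_{v\in V\setminus Z}\lambda_vv$$

in a basis of $\mathbb R^D$ that extends $Z$. Its coordinates along $Z$ complete the coefficient vector. Let $\rho$ be $\rho^0$, plus the negative parts of those coordinates, plus the absolute values of the remaining coordinates.

If $x\in X$, the coefficients are correct and $\rho=0$. Conversely, suppose $\rho=0$. Then the coefficients outside $Z$ are nonnegative and supported on one $\sigma_i$, and the remainder is a nonnegative combination of $Z$. So $x\in X$.

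We store the inputs and outputs of each recursive call in their own units. The work outside the two calls then takes constant depth, $O(D+s)$ units and $O((D+s)^2)$ weights. The calls have length at most $\lceil s/2\rceil$ and dimension less than $2s$. Summing over the recursion proves the claim.

To apply it, first map $M$ linearly and injectively into $\mathbb R^{2m+1}$. A generic map works, because differences of points of $M$ lie in finitely many subspaces of dimension at most $2m+1$. Storing the image takes $O(m)$ units and $O(dm)$ weights. Append a coordinate equal to $1$. The vertex sets of the segments now satisfy (U), and $\lambda$ gives barycentric coordinates.

Cut the walk into $\lceil T/m\rceil$ blocks of length at most $m$, and apply the claim to each with $D=2m+2$. On each block $f=\sum_v\lambda_vf(v)$. Merge the blocks in a balanced tree by (5), using $O(m)$ units per merge. Adding the costs gives the stated bounds. ∎

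## 7 Examples

A polygonal Swiss roll is the product of a simple planar polygonal arc, turning at each vertex, with a box. Only its first and last segments can run into the rest of the roll when extended. It is therefore $2$-separated, however many times it winds, and Theorems 1 and 3 apply without cutting it into monotonic chains.

Theorem 1 also applies to maps on flat domains, after we lift the domain to a graph.

**Corollary 2:** *Let a full-dimensional convex polytope $\Omega\subset\mathbb R^m$ be divided into $K$ convex polytopes of dimension $m$. Suppose a network with $N$ hidden units computes a scalar function $g$ that is affine on each cell, with different formulas on neighboring cells. Then every continuous map that is affine on the cells, with any number of outputs, is computed with at most $N+9K$ hidden units.*

*Proof.* On the graph of $g$, every interior facet contains a fold. The inequalities of the other facets hold on all of $\Omega$. The graph is thus $0$-separated, and we apply Theorem 1 to the input $(x,g(x))$. ∎

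For a regular subdivision, $g$ can be a maximum of $K$ affine functions, so $10K$ units suffice. This covers Voronoi diagrams and Delaunay triangulations of points in general position. For instance, all the nodal basis functions of such a triangulation can be computed together with ten units per simplex, in any dimension. If the flattened segments of a manifold form a regular subdivision of a convex polytope, the same bound holds for the decoder that maps coordinates back to the manifold.

## 8 Discussion

Monotonicity does two jobs in the construction of Basri and Jacobs. It identifies the segment that contains the input, and it ensures that corrections can be added without breaking continuity. Our results separate these jobs. Once the segments can be recognized, a deep network with skip connections evaluates the map with a constant number of units per segment, however they are connected. Recognition is equally cheap for manifolds with no boundary and no coplanar neighbors, and for generic triangulations in high codimension. It can be provably more expensive when many segments with complicated boundaries nearly touch.

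Several questions remain. Our weights can be very large, and we do not know whether a linear number of units is compatible with a good bound on the amplification of noise near folds. Our lower bounds are tight only when $m$ grows with $K$, so smaller networks may exist in fixed dimension. Finally, we do not know whether the logarithmic factors in Theorems 5 and 6 are necessary.
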